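\documentclass[aps,10pt,onecolumn,prx,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\EP}{E_{\mathrm P}}
\newcommand{\EPr}{E_{\mathrm P}^{\infty}}
\newcommand{\EF}{E_{\mathrm F}}
\newcommand{\EC}{E_{\mathrm C}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
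\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{external}{External theorem}
\allowdisplaybreaks

\begin{document}

\title{Regularized entanglement of purification for classical--quantum states:\\ a reduction from entanglement cost, and uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regularized entanglement of purification of a classical--quantum state is the optimal rate for visible compression of a mixed-state ensemble. We prove that it is at least as hard to compute as the entanglement cost of a state and the classical capacity of a quantum channel. From any finite-dimensional bipartite state $\sigma$ we construct a classical--quantum state whose regularized entanglement of purification, after an explicit shift and rescaling, gives the entanglement cost of $\sigma$ to a prescribed accuracy. This reduction is unconditional. We combine it with the recent theorem that the classical capacity is uncomputable, which we quote and do not reprove. It follows that no algorithm approximates the regularized entanglement of purification, or the visible compression rate, to a fixed additive error on inputs of arbitrary finite dimension. In particular, there is no general single-letter formula with computably bounded auxiliary systems, even for separable states.
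\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Two distant parties who want to prepare many copies of a state $\rho_{AB}$, with a vanishing rate of communication, must share entanglement in advance. Terhal, Horodecki, Leung, and DiVincenzo~\cite{THLD} showed that the required rate is the regularized entanglement of purification $\EPr(\rho)$. The formula involves an optimization over arbitrarily many copies. Its classical counterpart, Wyner's common information~\cite{Wyner}, reduces to an optimization over one copy, and Chen and Winter~\cite{ChenWinter} posed the problem of finding a similarly tractable expression for $\EPr$. We show that any such expression would also compute the classical capacity of every quantum channel.

The question is older in the language of data compression. In visible compression, a sender knows a string of letters and must enable a receiver to produce the corresponding product of mixed states, with vanishing error on the whole block and no shared resources. The optimal rate was studied in Refs.~\cite{Horodecki,Barnum}, and Hayashi~\cite{Hayashi} identified it with $\EPr$ of the classical--quantum state of the ensemble. A criterion for attaining the Holevo rate is given in Ref.~\cite{Polloreno}. Our results hold for these states, all of which are separable.

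The simplest candidate, $\EPr=\EP$, is false. Baghali Khanian and Negari~\cite{Source} proved that the canonical purification is optimal for one copy on an interval of separable Werner states, and that on part of this interval it is beaten by the ensemble protocol of Ref.~\cite{ChenWinter}. This followed their work on classical two-qubit states~\cite{NegariKhanian}. Nonadditivity leaves room for a different formula, or for an effective bound on the number of copies that must be considered.

For entanglement of formation the picture is more complete. Its regularization, the entanglement cost $\EC$~\cite{HHT}, is tied to the classical capacity~\cite{MSW,Shor,Marginal,Independence}. The classical capacity was recently shown to be uncomputable~\cite{Capacity}, and the same conclusion for $\EC$ is drawn in Ref.~\cite{Marginal}. Entanglement of purification has remained outside these equivalences. Chen and Winter already noted that counterexamples such as that of Hastings~\cite{Hastings} seem to have no direct consequence for it. The obstacle is shared randomness. An optimal formation protocol uses it freely to choose a member of an ensemble. In $\EPr$ it must be paid for, and for pure-state ensembles the payment cancels the entire saving.

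We remove this obstacle. Given a state $\sigma$ and an accuracy $\varepsilon$, we construct a classical--quantum state $\rho$, an integer $b$, and an explicit number $\Gamma$ such that
\begin{equation}\label{eq:intro}
 \left|\frac{\EPr(\rho)-\Gamma}{b}-\EC(\sigma)\right|\le\varepsilon
\end{equation}
(Theorem~\ref{thm:main}). An algorithm that approximates $\EPr$ to a fixed additive error would therefore compute $\EC$ and the classical capacity to every accuracy. By the theorem of Ref.~\cite{Capacity}, which enters only at this last step, no such algorithm exists (Corollary~\ref{cor:uncomputable}). The dimension of $\rho$ grows with $1/\varepsilon$, so we make no claim about any fixed dimension.

The construction combines the two preparation methods that compete in Ref.~\cite{Source}. We measure the receiver's system weakly and store the outcome in the signs of the correlations between many nearly independent pairs of bits. The canonical purification of these pairs implements the measurement at a known cost. The measurement almost completely hides which member of an ensemble was prepared, so the Chen--Winter protocol supplies the shared randomness almost for free.

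The main work is the converse, which must hold for every number of copies and every purification. It has to exclude that the entanglement spent on the pairs is also used to prepare the hidden state. We let an arbitrary optimal purification evolve for a short time under its own modular Hamiltonian, and then apply a fixed layer of commuting gates. This lowers the entanglement by the full canonical cost of the pairs, up to a small error. It also restores, on average over the copies, the state that was present before the measurement.

Section~\ref{sec:prelim} collects the tools and defines the states. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:reduction} combines them. Open questions are in Section~\ref{sec:discussion}, and the longer estimates are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces have finite dimension and logarithms are natural. We write $S(\omega)=-\Tr\omega\ln\omega$, and $h$ for the binary entropy. Trace distance means $\frac12\norm{\cdot}_1$. A matrix is rational if its entries have rational real and imaginary parts. An involution is a Hermitian unitary. For a state $\tau$ on $n$ copies of a system, $\bar\tau$ is the average of its $n$ single-copy marginals.

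\subsection{Purification, formation, and regularization}

The entanglement of purification $\EP(\rho_{AB})$ is the minimum of $S(BB')_\psi$ over purifications $\ket\psi_{AA'BB'}$. It is attained with explicitly bounded ancillas~\cite{THLD}, and it satisfies $\EP(\rho)\le S(\rho_B)$. The entanglement of formation $\EF$ is the least average entanglement of a pure-state decomposition. The regularizations are
\[
 \EPr(\rho)=\inf_n\frac{\EP(\rho^{\otimes n})}{n},\qquad
 \EC(\sigma)=\inf_n\frac{\EF(\sigma^{\otimes n})}{n},
\]
and both infima are limits. For every decomposition $\rho=\sum_wp_w\rho_w$, Theorem~3 of Ref.~\cite{ChenWinter} gives
\begin{equation}\label{eq:CW}
 \EPr(\rho)\le\sum_wp_w\EP(\rho_w)+S(\rho)-\sum_wp_wS(\rho_w).
\end{equation}

Put $\phi_d(\eta)=2\eta\ln d+(1+\eta)h(\eta/(1+\eta))$. This function is increasing and concave, and it vanishes at zero. If two states on $CY$ are within trace distance $\eta$ and $d=\dim C$, then by Ref.~\cite{Winter}
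\begin{equation}\label{eq:continuity}
 |S(C|Y)_\sigma-S(C|Y)_{\sigma'}|\le\phi_d(\eta),\qquad
 |\EC(\sigma)-\EC(\sigma')|\le\phi_d(\sqrt{2\eta}).
\end{equation}

We also use the fact that correlations between copies do not reduce the entanglement cost.

\begin{lemma}\label{lem:marginal}
Every state $\tau$ on $n$ copies of a bipartite system satisfies $\EF(\tau)\ge n\EC(\bar\tau)$.
\end{lemma}

Results of this kind appear in Refs.~\cite{Marginal,Independence,Replica}, and we claim no novelty for the lemma. Appendix~\ref{app:marginal} proves it in the form we need.

\subsection{An encrypted ensemble and its weak measurement}\label{sec:construction}

Let $\sigma$ be a state on two registers of qubits $C$ and $Y$, with $d=\dim C$. The construction has two stages.

The first stage turns $\sigma$ into an ensemble. Let $N$ be a power of two. A letter $u=(z_1,\dots,z_N)$ consists of $N$ independent uniform keys, each labelling one of the $d^2$ Pauli operators $P_z$ on $C$. With an $N$-dimensional register $L$, define an isometry $F_u:C\to LC$ and a classical--quantum state by
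\begin{equation}\label{eq:alpha}
 F_u=\frac1{\sqrt N}\sum_{l=1}^N\ket l_L\otimes P_{z_l},\qquad
 \alpha_{UQ}=\frac1{|U|}\sum_u\proj u\otimes F_u\sigma F_u^\dagger,\qquad Q=LCY.
\end{equation}
Alice holds the letter and Bob holds all of $Q$.

The second stage measures $Q$ weakly. Suppose that $Q$ consists of $r/2$ qubits. Adjoin a maximally mixed register $\hat Q$ of the same size, and put $Z=Q\hat Q$. The Bell basis $\{\ket s:s\in\{\pm1\}^r\}$ of $Z$ is the joint eigenbasis of $r$ commuting Pauli involutions, two for each pair of qubits. Fix $\Lambda\ge1$ and $0<q\le1/2$, and set
\begin{equation}\label{eq:parameters}
 m=\lceil\Lambda/q\rceil,\qquad k=rm,\qquad
 \delta=2\sqrt{q(1-q)},\qquad \Omega=\ln(1/q).
\end{equation}
Let $g_1,\dots,g_k$ list each of the $r$ involutions $m$ times. For $x,y\in\{\pm1\}^k$, define
\begin{equation}\label{eq:kraus}
 K_{xy}=2^{-k}\prod_{j=1}^k\bigl(\sqrt{1-q}+\sqrt q\,x_jy_jg_j\bigr),
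 \qquad\text{so that}\qquad
 K_{xy}^2=4^{-k}\prod_{j=1}^k(1+\delta x_jy_jg_j).
\end{equation}
These squares sum to the identity. We thus obtain a channel and a state,
\begin{equation}\label{eq:rho}
 \cM(\tau_Q)=\sum_{x,y}\proj x\otimes\proj y\otimes
 K_{xy}\Bigl(\tau_Q\otimes\frac{I_{\hat Q}}{2^{r/2}}\Bigr)K_{xy},
 \qquad
 \rho_{AB}=(\mathrm{id}_U\otimes\cM)(\alpha).
\end{equation}
Alice holds $A=(U,x)$ and Bob holds $B=(y,Z)$. By~\eqref{eq:kraus}, each of the strings $(u,x)$, $y$, and $(y_jg_j)_j$ is uniformly distributed in $\rho$, and
\begin{equation}\label{eq:correlation}
 \Tr\rho\,x_jy_jg_j=\delta .
\end{equation}
In particular, $\rho$ is the classical--quantum state of an ensemble with equally likely letters. We will fix $\Lambda$ first and then take $q$ small. Throughout this limit, $r\le kq\le r(\Lambda+1)$.

\section{A regularized cost with hidden shared randomness}\label{sec:upper}

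The channel $\cM$ is nonlocal, since it gives $x$ to Alice. It can be implemented with the canonical purification of $k$ pairs of uniform bits with correlation $\delta$. Let $\ket{\pm}$ denote the even and odd superpositions of the two values of a bit, each value accompanied by a copy in a local ancilla. The canonical purification of one pair is
\begin{equation}\label{eq:canonical}
 \sqrt{1-q}\,\ket+\ket++\sqrt q\,\ket-\ket-,
\end{equation}
with entanglement $h(q)$. It is optimal for a single pair~\cite{NegariKhanian}. Let Bob purify $\hat Q$ locally and apply $g_j$ whenever his half of pair $j$ is $\ket-$. The operator that then multiplies $\ket{x,y}$ is exactly $K_{xy}$. Hence every state $\tau$ on $U^nQ^n$ satisfies
\begin{equation}\label{eq:implement}
 \EP\bigl((\mathrm{id}\otimes\cM^{\otimes n})(\tau)\bigr)\le S(\tau_{Q^n})+nk\,h(q).
\end{equation}

\begin{proposition}\label{prop:upper}
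For all the parameters of Section~\ref{sec:construction},
\[
 \EPr(\rho)\le k\,h(q)+\ln(Nd)+\EC(\sigma)+r\,h(e^{-\Lambda}).
\]
\end{proposition}

\begin{proof}
Choose a pure-state decomposition $\sigma^{\otimes n}=\sum_wp_wv_w$ that attains $\EF(\sigma^{\otimes n})$. Applying the first stage to each of the $n$ copies turns $v_w$ into a state $\alpha_w$, and applying the second stage gives a state $\rho_w$. Then $\rho^{\otimes n}=\sum_wp_w\rho_w$. The first stage does not touch $Y^n$, so $S(Q^n)_{\alpha_w}\le n\ln(Nd)+S(Y^n)_{v_w}$. By~\eqref{eq:implement},
\begin{equation}\label{eq:average-cost}
 \sum_wp_w\EP(\rho_w)\le nk\,h(q)+n\ln(Nd)+\EF(\sigma^{\otimes n}).
\end{equation}

It remains to bound the Holevo information. Since $\hat Q^n$ is maximally mixed, the Bell outcomes on $Z^n$ are uniform for every state of $Q^n$. The joint distribution of the variables $(u,x,y,s)$ of all $n$ copies is therefore the same in every $\rho_w$, and the copies are independent. Dephasing in the Bell basis gives $S(\rho)\le H(u,x,y,s)$. The registers $u,x,y$ are classical, so $S(\rho_w)\ge nH(u,x,y)$. The Holevo information is thus at most $nH(s|x,y)$.

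Given $s$, the $m$ products $x_jy_j$ associated with one coordinate of $s$ are independent, with bias $\delta$ toward that coordinate. By Hoeffding's inequality, their majority is wrong with probability at most $e^{-m\delta^2/2}\le e^{-\Lambda}$. Fano's inequality gives $H(s|x,y)\le r\,h(e^{-\Lambda})$. Insert this and~\eqref{eq:average-cost} into~\eqref{eq:CW}, divide by $n$, and let $n\to\infty$.
\end{proof}

\section{Removing the canonical cost from an arbitrary purification}\label{sec:lower}

The lower bound passes through a version of the compression problem in which only the average marginal is prescribed. Define
\begin{equation}\label{eq:R}
 R_\eta(\alpha)=\inf\frac{S(Q^nB')_\tau}{n}.
\end{equation}
The infimum is over all $n$, all ancillas $B'$, and all states $\tau$ on $U^nQ^nB'$ such that $U^n$ is classical and uniform and $\bar\tau_{UQ}$ is within trace distance $\eta$ of $\alpha$. We first bound $\EPr(\rho)-k\,h(q)$ below by $R_\eta(\alpha)$, up to a small error. We then bound $R_\eta(\alpha)$ in terms of $\EC(\sigma)$.

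The state~\eqref{eq:canonical} suggests the method. Its two Schmidt probabilities have logarithmic ratio close to $\Omega$. Modular evolution for a time $\pi/(2\Omega)$ therefore multiplies the second term by approximately $-i$ relative to the first. The result is close to $e^{-i\sqrt q\,xy}\ket+\ket+$, and the gate $e^{i\sqrt q\,xy}$ disentangles it. The evolution is too short to affect correlations of order one. We show that the same procedure works on every optimal purification of $\rho^{\otimes n}$.

The precision matters here. The quantity $R_\eta(\alpha)$ is of order one, while $k\,h(q)\approx kq(\Omega+1)$ diverges as $q\to0$. We must therefore recover the cost of each pair up to an error $o(q)$, including the subleading term.

\subsection{Three estimates for a weakly correlated bit}

A \emph{bit model} is a quadruple $(\varrho,X,W,T)$ of operators on one space, where $\varrho$ is a state, $X$ is Hermitian and traceless with $-\varrho\le X\le\varrho$, $W$ is an involution, and
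\[
 0\le T\le I,\qquad WTW=I-T .
\]
The states $\varrho\pm X$ are Bob's states conditioned on a uniform bit of Alice's. The observable $W$ is Bob's bit, and $T$ plays the role of $\proj-$. Write $\cP_W(\varrho)=(\varrho+W\varrho W)/2$ and
\begin{equation}\label{eq:J}
 J=J(\varrho,X)=S(\varrho)-\tfrac12\sum_\pm S(\varrho\pm X),\qquad
 J^*=J^*(\varrho,W)=\ln2+S(\varrho)-S(\cP_W(\varrho)).
\end{equation}
Thus $J$ is Bob's Holevo information about Alice's bit. The quantity $J^*$ is the conditional entropy of a fair coin that decides whether $W$ is applied to $\varrho$, given the resulting system. We call a bit model \emph{aligned} if
\begin{equation}\label{eq:aligned}
 J\le q(\Omega+3),\qquad \Tr\varrho T\le q(\Omega+3),\qquad
 \im\Tr(XTW)\ge\sqrt q\,(1-\Omega^{-4/3}).
\end{equation}

In this section and in Appendix~\ref{app:bit}, $q$ is smaller than an absolute constant, and all constants in $O(\cdot)$ are absolute. In particular, they do not depend on any dimension. We put $t=\pi/(2\Omega)$ and extend $\varrho^{it}$ by the identity on the kernel of $\varrho$.

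\begin{lemma}\label{lem:rotation}
If a bit model satisfies the first two conditions in~\eqref{eq:aligned} and $\Tr XW=\delta$, then $(\varrho,\varrho^{it}X\varrho^{-it},W,T)$ is aligned. Moreover, every operator $0\le X'\le\varrho$ satisfies $\norm{\varrho^{it}X'\varrho^{-it}-X'}_1\le2t$.
\end{lemma}

\begin{lemma}\label{lem:drop}
If a bit model is aligned and $J^*\le q(\Omega+3)$, then
\[
 S\Bigl(\tfrac12\sum_\pm e^{\pm i\sqrt qW}(\varrho\pm X)e^{\mp i\sqrt qW}\Bigr)
 \le S(\varrho)-q(\Omega+1)+O(q\Omega^{-1/3}).
\]
\end{lemma}

\begin{lemma}\label{lem:response}
If a bit model is aligned, then every operator $\Theta$ with $\norm\Theta\le1$ and $T\Theta+\Theta T=\Theta$ satisfies
\[
 \bigl|\Tr X\Theta-i\sqrt q\,\Tr\bigl([\varrho,W]\Theta\bigr)\bigr|=O(\sqrt q\,\Omega^{-1/3}).
\]
\end{lemma}

The three proofs are in Appendix~\ref{app:bit}. They share one observation: when the information is this small, a correlation of size $\sqrt q$ can be carried only by matrix elements between eigenvalues of $\varrho$ whose logarithmic ratio is close to $\Omega$.

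We will know the hypotheses only on average over many bits, and this suffices. The direct sum of $M$ bit models, with $\varrho$ and $X$ divided by $M$, is a bit model. Its values of $J$ and $J^*$, the traces above, and the entropy change in Lemma~\ref{lem:drop} are the averages of those of the summands. Modular evolution acts on each summand separately.

\subsection{Undoing the measurement}

\begin{proposition}\label{prop:undo}
There are absolute constants $c_0,q_0>0$ such that, for $q\le q_0$ and $\Lambda\ge1$,
\begin{equation}\label{eq:undo}
 \EPr(\rho)\ge k\,h(q)+R_\eta(\alpha)-\eta,
 \qquad \eta=c_0\,|U|\,4^r e^{3r(\Lambda+1)}\,\Omega^{-1/3}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $n$ and an optimal purification $\ket\psi$ of $\rho^{\otimes n}$. Write $\sA$ and $\sB$ for the two sides, including ancillas, and $\varrho_\sB$ for Bob's marginal. Number the pairs of all the copies by $j=1,\dots,nk$. Regard $x_j$ and $y_j$ as involutions, and put $W_j=y_jg_j$, with $g_j$ acting on the appropriate copy of $Z$. Mutual informations involving $x$ or $U^n$ are evaluated after these registers are measured.

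By~\eqref{eq:implement}, $S(\varrho_\sB)\le nk\,h(q)+\frac12nr\ln2$. Since $h(q)\le q(\Omega+1)$ and $r\le kq$,
\begin{equation}\label{eq:budget}
 S(\varrho_\sB)+nr\ln2\le nk\,q(\Omega+3).
\end{equation}

\paragraph{The operators $T_j$.}
Suppose that commuting involutions $W_1',\dots,W_{nk}'$ are jointly uniform in a state $\omega$. Let $\cP_{<j}$ be the composition of the $\cP_{W_i'}$ with $i<j$. The fully dephased state has entropy at least $nk\ln2$, so telescoping gives
\begin{equation}\label{eq:telescope}
 \sum_jJ^*\bigl(\cP_{<j}(\omega),W_j'\bigr)\le S(\omega).
\end{equation}

Apply this with $W_j'=y_j$ and $\omega=\Tr_{Z^n}\varrho_\sB$, and put $\omega_j=\cP_{<j}(\omega)$. Let $T_j$ be the negative spectral projection of $\omega_j-y_j\omega_jy_j$, plus half the projection onto its kernel. Then $y_jT_jy_j=I-T_j$. Also, $T_j$ commutes with $y_i$ for $i<j$ and acts trivially on $Z^n$. Hence
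\begin{equation}\label{eq:T}
 W_jT_jW_j=I-T_j,\qquad [T_j,W_i]=0\quad(i<j).
\end{equation}
The operator $T_j$ is the Helstrom test between $\omega_j$ and $y_j\omega_jy_j$, and its error probability is $\Tr\omega_jT_j=\Tr\varrho_\sB T_j$. The optimal error probability is at most the conditional min-entropy, which is at most the conditional entropy~\cite{Tomamichel}. Thus~\eqref{eq:telescope} and~\eqref{eq:budget} give
\begin{equation}\label{eq:T-small}
 \sum_j\Tr\varrho_\sB T_j\le S(\omega)\le S(\varrho_\sB)+nr\ln2\le nk\,q(\Omega+3).
\end{equation}

\paragraph{The circuit.}
Define
\begin{equation}\label{eq:circuit}
 \ket{\psi_1}=\varrho_\sB^{it}\ket\psi,\qquad
 \ket{\psi_{j+1}}=e^{i\sqrt q\,x_jW_j}\ket{\psi_j},\qquad
 \ket{\psi_{\mathrm{out}}}=\ket{\psi_{nk+1}}.
\end{equation}
The first step preserves the marginals on $\sA$ and on $\sB$. Every step preserves the distribution of $(U^n,x)$.

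Consider the bit models $(\varrho_\sB,\Tr_\sA(x_j\psi),W_j,T_j)$. The $x_j$ are independent, so the values of $J$ sum to at most $I(x:\sB)\le S(\varrho_\sB)$. By~\eqref{eq:correlation}, \eqref{eq:budget}, and~\eqref{eq:T-small}, Lemma~\ref{lem:rotation} applies to their direct sum. It gives
\begin{equation}\label{eq:quadrature}
 \frac1{nk}\sum_j\im\ev{x_jT_jW_j}_{\psi_1}\ge\sqrt q\,(1-\Omega^{-4/3}).
\end{equation}

Now examine pair $j$ just before its own gate. Put $\varrho_j=\Tr_\sA\psi_j$ and $X_j=\Tr_\sA(x_j\psi_j)$. Define $\varrho_j^+$ and $X_j^+$ in the same way, but retain the measured register $U^n$ along with $\sB$. We claim that both direct sums
\begin{equation}\label{eq:two-models}
 \bigoplus_j(\varrho_j,X_j,W_j,T_j),\qquad
 \bigoplus_j(\varrho_j^+,X_j^+,W_j,T_j)
\end{equation}
are aligned. By~\eqref{eq:T}, the earlier gates commute with $T_j$ and with $x_jT_jW_j$. The last two conditions in~\eqref{eq:aligned} therefore follow from~\eqref{eq:T-small} and~\eqref{eq:quadrature}. Conditioned on $x_{<j}$, the earlier gates are unitaries on $\sB$. Hence
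\[
 J(\varrho_j,X_j)\le J(\varrho_j^+,X_j^+)
 \le I(x_j:\sB U^nx_{<j})_{\psi_j}
 =I(x_j:\sB U^nx_{<j})_{\psi_1}.
\]
The right-hand sides sum to $I(x:\sB|U^n)_{\psi_1}\le S(\varrho_\sB)$, which proves the claim.

\paragraph{The decrease in entanglement.}
Let $\cP_{<j}$ now dephase $W_1,\dots,W_{j-1}$. On each joint eigenspace of these involutions, the earlier gates act only on $\sA$. Thus $\cP_{<j}(\varrho_j)=\cP_{<j}(\varrho_\sB)$. The channel $\cP_{<j}$ commutes with conjugation by $W_j$, so data processing for conditional entropy gives
\[
 J^*(\varrho_j,W_j)\le J^*\bigl(\cP_{<j}(\varrho_\sB),W_j\bigr).
\]
By~\eqref{eq:telescope} and~\eqref{eq:budget}, the first model in~\eqref{eq:two-models} has $J^*\le q(\Omega+3)$. The transformation in Lemma~\ref{lem:drop} takes $\varrho_j$ to $\varrho_{j+1}$. The entropy changes telescope, and we obtain
\begin{equation}\label{eq:total-drop}
 S(\sB)_{\psi_{\mathrm{out}}}\le\EP(\rho^{\otimes n})-nk\,h(q)+O(nkq\,\Omega^{-1/3}).
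\end{equation}

\paragraph{The output marginal.}
Put $\hat\alpha=\alpha\otimes I_{\hat Q}/2^{r/2}$. Fix a matrix unit $D=\proj u\otimes\ket{s'}\!\bra s$ on $UZ$, and let $D_i$ denote this operator on copy $i$. Call a pair of copy $i$ active if its $g_j$ anticommutes with $D_i$. Each copy has the same number $f\le k$ of active pairs, and all other gates commute with $D_i$. From~\eqref{eq:kraus} and the last assertion of Lemma~\ref{lem:rotation},
\begin{equation}\label{eq:initial}
 \ev{D_i}_\psi=(1-2q)^f\Tr\hat\alpha D,\qquad
 |\ev{D_i}_{\psi_1}-\ev{D_i}_\psi|\le2t.
\end{equation}

For an active pair $j$ of copy $i$,
\begin{equation}\label{eq:recursion}
 \ev{D_i}_{\psi_{j+1}}=\cos(2\sqrt q)\ev{D_i}_{\psi_j}
 +i\sin(2\sqrt q)\Tr(X_j^+D_iW_j).
\end{equation}
Since $D_i$ commutes with $T_j$, the operator $\Theta_j=D_iW_j$ satisfies $T_j\Theta_j+\Theta_jT_j=\Theta_j$. Also $\Tr([\varrho_j^+,W_j]\Theta_j)=-2\ev{D_i}_{\psi_j}$. Apply Lemma~\ref{lem:response} to the second model in~\eqref{eq:two-models}, taking each $\Theta_j$ with a suitable phase and putting zero on the inactive pairs. This gives
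\[
 \sum_{j\ \mathrm{active}}\Bigl|\Tr(X_j^+D_iW_j)+2i\sqrt q\,\ev{D_i}_{\psi_j}\Bigr|
 =O(nk\sqrt q\,\Omega^{-1/3}),
\]
where the subscript of $D_i$ is the copy containing $j$. Thus~\eqref{eq:recursion} multiplies $\ev{D_i}$ by $1+2q$, with additive errors whose absolute values sum to $O(nkq\,\Omega^{-1/3})$. Later steps amplify an error by at most $e^{2kq}$. Since $(1+2q)^f(1-2q)^f=1-O(kq^2)$, Eq.~\eqref{eq:initial} yields
\[
 \frac1n\sum_{i=1}^n\bigl|\ev{D_i}_{\psi_{\mathrm{out}}}-\Tr\hat\alpha D\bigr|
 =O(e^{3kq}\Omega^{-1/3}).
\]

There are $|U|4^r$ choices of $D$. Measure $U^n$ in $\psi_{\mathrm{out}}$ and discard the rest of $\sA$. For a large enough $c_0$, the resulting state is admissible in~\eqref{eq:R} with the value of $\eta$ in~\eqref{eq:undo}, where $B'$ is all of $\sB$ except $Q^n$. Hence $nR_\eta(\alpha)\le S(\sB)_{\psi_{\mathrm{out}}}$. Combine this with~\eqref{eq:total-drop}, divide by $n$, and take the infimum over $n$.
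\end{proof}

\subsection{The cost of the encrypted ensemble}

In~\eqref{eq:alpha}, coherence of the register $L$ forces the same underlying state to be encrypted in all $N$ branches. A low-entropy state can carry little information about a typical one of the $N$ keys, as in the bound for random access codes~\cite{Nayak}. The key therefore acts almost as a one-time pad.

\begin{proposition}\label{prop:ensemble}
For every $0\le\eta\le1$,
\[
 R_\eta(\alpha)\ge\Bigl(1-\frac1N\Bigr)\bigl(\ln d+\EC(\sigma)\bigr)-2\phi_{Nd}(2\sqrt\eta).
\]
\end{proposition}

\begin{proof}
Let $\tau$ be admissible in~\eqref{eq:R}. We first move it into the ranges of the isometries $F_u$. Put $G_u=\sum_l\proj l\otimes P_{z_l}$, and consider the channel on $UQ$ that, given $u$, applies $G_u^\dagger$, resets $L$ to the uniform superposition, and applies $G_u$. It fixes every classical--quantum state supported on $\Pi=\sum_u\proj u\otimes F_uF_u^\dagger$.

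Let $\eta_i$ be the probability that copy $i$ lies outside $\Pi$. The average of the $\eta_i$ is at most $\eta$. Apply the channel to the copies one at a time. Before step $i$, the state is within trace distance $\sqrt{\eta_i}$ of a fixed point of that step, by the gentle measurement lemma. The step therefore moves it by at most $2\sqrt{\eta_i}$, and it preserves the marginal on the complement of $L_iC_i$. By~\eqref{eq:continuity} and concavity, the final state $\tau'$ satisfies
\begin{equation}\label{eq:corrected}
 S(Q^nB')_{\tau'}\le S(Q^nB')_\tau+n\phi_{Nd}(2\sqrt\eta).
\end{equation}

Write $Y'=Y^nB'$. The state $\tau'$ is obtained by applying $F_{u_1}\otimes\dots\otimes F_{u_n}$ to a classical--quantum state $\xi$ on $U^nC^nY'$. The marginal $\bar\xi_{CY}$ is the image of $\bar\tau_{UQ}$ under a channel that maps $\alpha$ to $\sigma$, so it is within trace distance $\eta$ of $\sigma$. Lemma~\ref{lem:marginal} and~\eqref{eq:continuity} give
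\begin{equation}\label{eq:Yprime}
 S(Y')_\xi\ge\EF(\xi_{C^nY'})\ge\EF(\xi_{C^nY^n})
 \ge n\EC(\sigma)-n\phi_{Nd}(2\sqrt\eta).
\end{equation}

Now measure $L^n$ in $\tau'$. The outcome $\ell=(l_1,\dots,l_n)$ is uniform. Let $z(\ell)$ consist of key number $l_i$ from each letter $u_i$. The state $\zeta_\ell$ left on $C^nY'$ is obtained from $\xi$ by applying $P_{z(\ell)}$ and discarding the keys. With independent keys, the same operation would produce $I/d^n\otimes\xi_{Y'}$. Monotonicity of relative entropy gives
\[
 n\ln d+S(Y')_\xi-S(\zeta_\ell)\le I(z(\ell):C^nY')_\xi .
\]
The $N$ simultaneous cyclic shifts of the entries of $\ell$ select disjoint, hence independent, sets of keys. Their mutual informations sum to at most $I(U^n:C^nY')_\xi\le n\ln d+S(Y')_\xi$. A projective measurement does not increase the average entropy, so
\[
 S(Q^nB')_{\tau'}\ge\mathbb E_\ell\,S(\zeta_\ell)
 \ge\Bigl(1-\frac1N\Bigr)\bigl(n\ln d+S(Y')_\xi\bigr).
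\]
Equations~\eqref{eq:corrected} and~\eqref{eq:Yprime} complete the proof.
\end{proof}

\section{The reduction and uncomputability}\label{sec:reduction}

\begin{theorem}\label{thm:main}
There is an algorithm that takes a rational bipartite state $\sigma$ and a rational $\varepsilon>0$, and returns positive integers $b,d,k$, a rational $q$, and a rational classical--quantum state $\rho$ with uniform classical marginal, such that
\begin{equation}\label{eq:main}
 \bigl|\EPr(\rho)-k\,h(q)-b\ln d-b\,\EC(\sigma)\bigr|\le b\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Embed the two parts of $\sigma$ in registers of qubits, and let $d$ be the dimension of the first. Choose a power of two $N\ge4\ln d/\varepsilon$, and then an integer $b\ge2(\ln N+1)/\varepsilon$. Apply the construction of Section~\ref{sec:construction} to $\sigma^{\otimes b}$. Choose an integer $\Lambda\ge1$ with $r\,h(e^{-\Lambda})\le1$.

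Finally, take $\sqrt q=2\nu/(\nu^2+1)$ for an integer $\nu$, so that $\sqrt{1-q}$ and $\rho$ are rational. Choose $\nu$ so large that $q\le q_0$ and that the number $\eta$ in~\eqref{eq:undo} satisfies $\eta+2\phi_{Nd^b}(2\sqrt\eta)\le1$. All these choices are effective, because $c_0$ and $q_0$ are absolute constants. Propositions~\ref{prop:upper}, \ref{prop:undo}, and~\ref{prop:ensemble} give
\[
 \Bigl(1-\frac1N\Bigr)b\bigl(\ln d+\EC(\sigma)\bigr)-1
 \le\EPr(\rho)-k\,h(q)
 \le b\bigl(\ln d+\EC(\sigma)\bigr)+\ln N+1 .
\]
Since $\EC(\sigma)\le\ln d$, this implies~\eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:reduction}
Suppose that an algorithm approximates $\EPr$ to a fixed additive error on all rational classical--quantum states with uniform classical marginal. Then the entanglement cost of a state and the classical capacity of a channel can be computed to any given accuracy, from any description that provides their matrix entries to arbitrary precision.
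\end{corollary}

\begin{proof}
The identity $\EPr(\rho^{\otimes n})=n\EPr(\rho)$ reduces the error of the algorithm as far as desired. Theorem~\ref{thm:main} then computes $\EC$ on rational states, and~\eqref{eq:continuity} extends this to the remaining inputs.

Let a channel $\mathcal N$ have Stinespring isometry $V$. Its classical capacity is the regularized Holevo information~\cite{HSW}, and by Theorem~1 of Ref.~\cite{MSW} this equals
\[
 \lim_{n\to\infty}\frac1n\max_\tau
 \Bigl[S(\mathcal N^{\otimes n}(\tau))-\EF(V^{\otimes n}\tau V^{\dagger\otimes n})\Bigr]
 =\max_\omega\bigl[S(\mathcal N(\omega))-\EC(V\omega V^\dagger)\bigr].
\]
The last equality is the regularized correspondence of Refs.~\cite{Marginal,Independence}. One direction follows by taking $\tau=\omega^{\otimes n}$. The other follows from Lemma~\ref{lem:marginal} and $S(\mathcal N^{\otimes n}(\tau))\le nS(\mathcal N(\bar\tau))$. An isometry $V$ can be computed from the square root of the Choi matrix. By~\eqref{eq:continuity}, the maximum over $\omega$ can then be evaluated to any accuracy on a finite net.
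\end{proof}

Nothing so far depends on an undecidability result. We now use the following one. We quote it as it is reported in Ref.~\cite{Marginal}, and we have not checked its proof independently.

\begin{external}[Ref.~\cite{Capacity}]
No algorithm computes the unassisted classical capacity of a given finite-dimensional memoryless quantum channel to a given accuracy.
\end{external}

\begin{corollary}\label{cor:uncomputable}
Fix $\varepsilon>0$. Given the external theorem, the following statements hold for rational classical--quantum states with uniform classical marginal and arbitrary finite dimension.
\begin{enumerate}
\item No algorithm approximates $\EPr(\rho)$ to within $\varepsilon$. Equivalently, no algorithm approximates the optimal visible compression rate of the corresponding ensemble to within $\varepsilon$.
\item No computable function $n(\rho)$ satisfies $\EP(\rho^{\otimes n(\rho)})/n(\rho)\le\EPr(\rho)+\varepsilon$ for all such $\rho$.
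\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Corollary~\ref{cor:reduction} and Hayashi's identification of the rate~\cite{Hayashi}. For each $n$, the number $\EP(\rho^{\otimes n})$ is computable, because it is the minimum of an entropy over isometries of explicitly bounded dimension. A function as in the second statement would therefore give an algorithm with error $2\varepsilon$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The Werner states of Ref.~\cite{Source} show that regularization changes the entanglement of purification. Theorem~\ref{thm:main} shows that the regularized quantity, restricted to classical--quantum states, determines the entanglement cost of every bipartite state. Together with the external theorem, this answers the question of Chen and Winter in the negative. Any formula that optimizes a computable entropic expression over auxiliary systems of computably bounded dimension is an algorithm, so no such formula gives $\EPr$ or the visible compression rate in general. Formulas with unbounded auxiliary systems, and exact solutions for particular families, are not excluded.

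The hard states contain no entanglement, and one of their two parts is classical. The entanglement of $\sigma$ matters because the receiver's output contains $\sigma$ with one part encrypted, and the compression rate then depends on the entropy of the other part. The weak measurement makes the choice of an ensemble for $\sigma^{\otimes n}$ nearly invisible. It still leaves enough of a trace to constrain every optimal purification.

We do not know whether $\EPr$ is computable when both parts are classical. Our argument uses off-diagonal matrix elements of the register $Z$, and it is unclear how to replace them by classical statistics. The states we construct are also very large, since $\ln(1/q)$ must exceed a power of $|U|e^{r\Lambda}$. The reduction therefore says nothing about efficient computation, and the regularized value for two-qubit Werner states is not determined by it. Finally, the proof of Proposition~\ref{prop:undo} uses no special property of $\alpha$ beyond its uniform classical part. It may help to transfer other converse bounds from per-letter criteria to exact preparation.

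\appendix
\numberwithin{equation}{section}

\section{Details of the single-bit estimates}\label{app:bit}

\subsection{Concentration of modular frequencies}

Work in an eigenbasis of $\varrho$, with eigenvalues $p_a$. Sums run over indices with positive eigenvalues. Write $X=\sqrt\varrho\,\hat X\sqrt\varrho$, where $\hat X$ is Hermitian and $\norm{\hat X}\le1$. Put $V=TW$, so that $W=V+V^\dagger$, and define
\[
 \omega_{ab}=\ln\frac{p_a}{p_b},\qquad \mu_{ab}=X_{ab}V_{ba},\qquad
 \Delta=20\ln\Omega,\qquad
 \cW=\{(a,b):|\omega_{ab}-\Omega|\le\Delta\}.
\]
Then $\Tr XTW=\sum\mu_{ab}$ and $\Tr XW=2\re\sum\mu_{ab}$. Since $VV^\dagger=T^2\le T$,
\begin{equation}\label{eq:trivial}
 \sum p_a|\hat X_{ab}|^2\le1,\qquad
 \sum p_a|V_{ba}|^2\le1,\qquad
 \sum p_b|V_{ba}|^2\le\Tr\varrho T .
\end{equation}

We compare $J$ with the Bogoliubov--Kubo--Mori metric; related comparisons appear in Refs.~\cite{GaoRouze,Nasreddine}. Let $f(s)=-S(\varrho+sX)$. On $(-1,1)$,
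\[
 f''(s)=\int_0^\infty\Tr\bigl[X(\varrho+sX+v)^{-1}X(\varrho+sX+v)^{-1}\bigr]\,dv,
\]
and this is convex in $s$ by Lieb's theorem~\cite{Lieb}. Hence $J=\frac12\int_0^1(1-s)[f''(s)+f''(-s)]\,ds\ge\frac12f''(0)$. Evaluating $f''(0)$ and using $\omega/(1-e^{-\omega})\ge\max(1,\omega)$ for $\omega\ge0$, we get
\[
 J\ge\frac12\sum\min(p_a,p_b)\max(1,|\omega_{ab}|)\,|\hat X_{ab}|^2 .
\]
This argument does not require $X$ to be traceless. The operators $\sqrt\varrho(I\pm W)\sqrt\varrho$ have the same nonzero spectra as twice the two blocks of $\cP_W(\varrho)$, so $J^*=J(\varrho,\sqrt\varrho W\sqrt\varrho)$. Consequently,
\begin{equation}\label{eq:BKM}
 \sum\min(p_a,p_b)|\hat X_{ab}|^2\le2J,\qquad
 \sum_\cW p_b|\hat X_{ab}|^2\le\frac J{\Omega-\Delta},\qquad
 \sum_\cW p_b|W_{ba}|^2\le\frac{J^*}{\Omega-\Delta}.
\end{equation}

\begin{lemma}\label{lem:window}
If $J\le4q\Omega$ and $\Tr\varrho T\le4q\Omega$, then
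\[
 \sum_{(a,b)\notin\cW}(1+|\omega_{ab}|)\,|\mu_{ab}|=O(\sqrt q\,\Omega^{-8}),
 \qquad
 \sum_\cW|\mu_{ab}|\le\sqrt{\frac J{\Omega-\Delta}} .
\]
\end{lemma}

\begin{proof}
We have $|\mu_{ab}|=\sqrt{p_ap_b}\,|\hat X_{ab}||V_{ba}|$. Each bound below is the Cauchy--Schwarz inequality combined with~\eqref{eq:trivial} and~\eqref{eq:BKM}. On $\cW$, pair $\sqrt{p_b}|\hat X_{ab}|$ with $\sqrt{p_a}|V_{ba}|$ to get the second assertion. The complement has three parts.

If $\omega_{ab}>\Omega+\Delta$, write $\sqrt{p_ap_b}=p_ae^{-\omega_{ab}/2}$. These terms contribute at most $(1+\Omega+\Delta)\sqrt q\,e^{-\Delta/2}$, and $e^{-\Delta/2}=\Omega^{-10}$.

If $0\le\omega_{ab}<\Omega-\Delta$, write $\sqrt{p_ap_b}=p_be^{\omega_{ab}/2}$. These terms contribute at most
\[
 (1+\Omega)\,q^{-1/2}e^{-\Delta/2}\sqrt{2J\Tr\varrho T}=O(\sqrt q\,\Omega^{-8}).
\]

If $\omega_{ab}<0$, then $p_a=\min(p_a,p_b)$. Splitting at $|\omega_{ab}|=2\Omega$ gives
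\[
 \sum_{\omega_{ab}<0}(1+|\omega_{ab}|)^2p_a|\hat X_{ab}|^2\le(1+2\Omega)^2(2J+q^2)=O(q\Omega^3).
\]
Pairing with $\sqrt{p_b}|V_{ba}|$ bounds the contribution by $O(q\Omega^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rotation}}

By Lemma~\ref{lem:window} and $\Tr XW=\delta$,
\[
 \sum_\cW\re\mu_{ab}=\sqrt q\,\bigl(1+O(\Omega^{-8})\bigr),\qquad
 \sum_\cW|\mu_{ab}|\le\sqrt q\,\bigl(1+O(\Delta/\Omega)\bigr).
\]
Since $(\im\mu)^2=(|\mu|-\re\mu)(|\mu|+\re\mu)$, Cauchy--Schwarz gives $\sum_\cW|\im\mu_{ab}|=O(\sqrt{q\Delta/\Omega})$.

Modular evolution preserves $J$ and multiplies $\mu_{ab}$ by $e^{it\omega_{ab}}$. On $\cW$ this factor is $ie^{i\varphi}$ with $|\varphi|\le t\Delta$, and
\[
 \im(ie^{i\varphi}\mu)\ge\re\mu-\tfrac12\varphi^2|\mu|-|\varphi|\,|\im\mu| .
\]
Summing, and using Lemma~\ref{lem:window} outside $\cW$, we obtain
\[
 \im\Tr(\varrho^{it}X\varrho^{-it}TW)\ge\sqrt q\,\bigl(1-O((\Delta/\Omega)^{3/2})\bigr)\ge\sqrt q\,(1-\Omega^{-4/3}).
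\]

For the last assertion, write $X'=\sqrt\varrho\,\hat X'\sqrt\varrho$ with $\norm{\hat X'}\le1$. Since $|\omega|e^{-|\omega|/2}\le1$, we have $|e^{it\omega_{ab}}-1|\sqrt{p_ap_b}\le t(p_a+p_b)$. For every contraction $\Theta$, it follows that
\[
 \bigl|\Tr(\varrho^{it}X'\varrho^{-it}-X')\Theta\bigr|
 \le t\sum(p_a+p_b)|\hat X'_{ab}||\Theta_{ba}|\le2t .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:drop}}

For $0\le\theta\le\sqrt q$, define $\varrho_\theta\pm X_\theta=e^{\pm i\theta W}(\varrho\pm X)e^{\mp i\theta W}$, and put $c=1-\theta/\sqrt q$. All spectral quantities below refer to the bit model $(\varrho_\theta,X_\theta,W,T)$. The entropies $S(\varrho_\theta\pm X_\theta)$ and the state $\cP_W(\varrho_\theta)$ do not depend on $\theta$. Hence
\begin{equation}\label{eq:same-change}
 J_\theta-J_0=J_\theta^*-J_0^*=S(\varrho_\theta)-S(\varrho).
\end{equation}

\paragraph{The equations of motion.}
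We have $\dot\varrho_\theta=i[W,X_\theta]$ and $\dot X_\theta=i[W,\varrho_\theta]$. The relation $WTW=I-T$ gives
\[
 \frac d{d\theta}\im\Tr(X_\theta TW)=-(1-2\Tr\varrho_\theta T)\ge-1,
 \qquad\text{so}\qquad
 \im\Tr(X_\theta TW)\ge\sqrt q\,(c-\Omega^{-4/3}).
\]
Since $\norm{e^{\pm i\theta W}-I}\le\theta$, we also have $\Tr\varrho_\theta T\le2\Tr\varrho T+2q\le4q\Omega$.

The eigenvalues of $\varrho_\theta$ can be chosen analytic in $\theta$. Thus $S(\varrho_\theta)$ is continuous, and it is smooth outside a finite set. There the usual formula for an entangling rate~\cite{Bravyi} reads
\begin{equation}\label{eq:rate}
 -\frac d{d\theta}S(\varrho_\theta)=\Tr(\dot\varrho_\theta\ln\varrho_\theta)
 =2\sum\omega_{ab}\im\mu_{ab},
\end{equation}
with the logarithm taken on the support. Put $F=\sum_\cW\im\mu_{ab}$ and $G=\sum_\cW|\mu_{ab}|$.

\paragraph{The leading term.}
As long as $J_\theta\le4q\Omega$, Lemma~\ref{lem:window} gives
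\begin{equation}\label{eq:F}
 F\ge\sqrt q\,(c-2\Omega^{-4/3})
\end{equation}
and $G=O(\sqrt q)$. The rate~\eqref{eq:rate} is then at least $2\Omega F-2\Delta G-O(\sqrt q\,\Omega^{-8})\ge2\sqrt q\,(\Omega c-O(\Delta))$. Integrating and using~\eqref{eq:same-change}, we find
\begin{equation}\label{eq:bootstrap}
 J_\theta,\,J^*_\theta\le q\bigl(\Omega c^2+O(\Delta)\bigr).
\end{equation}
This is strictly below $4q\Omega$. By continuity, \eqref{eq:F} and~\eqref{eq:bootstrap} hold on the whole interval.

\paragraph{The subleading term.}
Lemma~\ref{lem:window} now gives $G\le\sqrt q\,(c+O(\sqrt{\Delta/\Omega}))$, so
\begin{equation}\label{eq:GF}
 0\le G-F=O(\sqrt{q\Delta/\Omega}).
\end{equation}
On $\cW$ we have $p_b\le qe^\Delta p_a$. By~\eqref{eq:trivial}, $\sum_\cW p_b|V_{ab}|^2\le qe^\Delta\Tr\varrho_\theta T=O(q^2\Omega^{21})$. Since $V_{ba}=W_{ba}-\overline{V_{ab}}$, Eqs.~\eqref{eq:BKM} and~\eqref{eq:bootstrap} give
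\begin{equation}\label{eq:moment}
 \sum_\cW e^{(\Omega-\omega_{ab})/2}|\mu_{ab}|
 =\frac1{\sqrt q}\sum_\cW p_b|\hat X_{ab}||V_{ba}|
 \le\sqrt q\,\bigl(c^2+O(\Delta/\Omega)\bigr).
\end{equation}

Suppose first that $c\ge\Omega^{-1/2}$. The inequality $\ln v\le\ln c+v/c-1$, at $v=e^{(\Omega-\omega)/2}$, says that
\[
 \omega-\Omega\ge2(1-\ln c)-\frac2c\,e^{(\Omega-\omega)/2}.
\]
Multiply by $|\mu_{ab}|$ and sum. From $G\ge F$, \eqref{eq:F}, and~\eqref{eq:moment},
\begin{equation}\label{eq:subleading}
 \sum_\cW(\omega_{ab}-\Omega)|\mu_{ab}|\ge\sqrt q\,\bigl(-2c\ln c-O(\Omega^{-1/3})\bigr).
\end{equation}
If $c<\Omega^{-1/2}$, the left-hand side is at least $-\Delta G\ge-O(\sqrt q\,\Omega^{-1/3})$, while $|c\ln c|=O(\Omega^{-1/3})$. Thus~\eqref{eq:subleading} holds for every $c$.

Replacing $|\mu_{ab}|$ by $\im\mu_{ab}$ in~\eqref{eq:subleading} costs at most $\Delta(G-F)=O(\sqrt q\,\Omega^{-1/3})$, by~\eqref{eq:GF}. Adding $\Omega F$ and using~\eqref{eq:rate}, we obtain
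\[
 -\frac d{d\theta}S(\varrho_\theta)\ge2\sqrt q\,\bigl(\Omega c-2c\ln c-O(\Omega^{-1/3})\bigr).
\]
Finally, $d\theta=-\sqrt q\,dc$ and $\int_0^1(2\Omega c-4c\ln c)\,dc=\Omega+1$.\qed

\subsection{Proof of Lemma~\ref{lem:response}}

Let $M$ have entries $\hat X_{ab}\sqrt{p_b}$ on $\cW$ and zero elsewhere. Then $\sqrt\varrho M$ is the restriction of $X$ to $\cW$. In the Hilbert--Schmidt inner product, $\ev{\sqrt\varrho V^\dagger,M}=\sum_\cW\mu_{ab}$. By~\eqref{eq:BKM}, alignment, and Lemma~\ref{lem:window},
\[
 \norm{M-i\sqrt q\sqrt\varrho\,V^\dagger}_2^2
 \le\frac J{\Omega-\Delta}+q-2\sqrt q\,\im\sum_\cW\mu_{ab}=O(q\Delta/\Omega).
\]
Also $\norm{\sqrt\varrho(W-V^\dagger)}_2^2=\Tr\varrho T^2=O(q\Omega)$. Therefore
\[
 \norm{\sqrt\varrho M-i\sqrt q\,\varrho W}_1=O(\sqrt q\,\Omega^{-1/3}).
\]
Adding the adjoint shows that the part of $X$ with $\bigl||\omega_{ab}|-\Omega\bigr|\le\Delta$ equals $i\sqrt q\,[\varrho,W]$, up to the same error in trace norm.

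The same factorization bounds the trace norm of the part with $|\omega_{ab}|>\Omega+\Delta$ by $2\sqrt q\,e^{-\Delta/2}$. For the remaining part, use $\Theta=T\Theta+\Theta T$ to get
\[
 \sum\sqrt{p_ap_b}\,|\Theta_{ba}|^2\le\norm{\sqrt\varrho\,\Theta\sqrt\varrho}_1\le2\sqrt{\Tr\varrho T}=O(\sqrt{q\Omega}).
\]
By~\eqref{eq:BKM},
\[
 \sum_{|\omega_{ab}|<\Omega-\Delta}\sqrt{p_ap_b}\,|\hat X_{ab}|^2\le2Je^{(\Omega-\Delta)/2}=O(\sqrt q\,\Omega^{-9}).
\]
Cauchy--Schwarz shows that this part contributes $O(\sqrt q\,\Omega^{-4})$ to $\Tr X\Theta$.\qed

\section{Proof of Lemma~\ref{lem:marginal}}\label{app:marginal}

Let $\tau$ be a state on $b\ge2$ copies, and put $\sigma=\bar\tau$; the case $b=1$ is immediate. By adding local depolarizing noise and using~\eqref{eq:continuity}, we may assume $\sigma>0$. By convexity of $\EF$, we may assume that $\tau$ is permutation invariant. In this appendix, constants may depend on $\tau$, but not on $n$ or on the small parameter $\lambda>0$.

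Put $\Sigma=\sigma^{\otimes n}$ and $\norm M_\Sigma=\norm{\Sigma^{-1/4}M\Sigma^{-1/4}}_2$. Every operator is an orthogonal sum of components indexed by subsets of the $n$ sites. The component of a subset has a tensor factor $\sigma$ at each site outside it, and zero partial trace over each site in it.

For a state $\omega$, monotonicity of the sandwiched R\'enyi divergence in its order~\cite{Tomamichel} shows that the squared fidelity with $\Sigma$ is at least $(1+\norm{\omega-\Sigma}_\Sigma^2)^{-1}$. Thus $\omega$ and $\Sigma$ have purifications within trace distance $\norm{\omega-\Sigma}_\Sigma$. Measure both purifying systems in the same way and apply~\eqref{eq:continuity}, as in Refs.~\cite{Nielsen,Winter}. This gives
\begin{equation}\label{eq:EF-continuity}
 \EF(\Sigma)\le\EF(\omega)+O(n\norm{\omega-\Sigma}_\Sigma)+O(1).
\end{equation}

\paragraph{Diluting the correlations.}
Let $m=\lfloor\lambda n\rfloor$, and let $\omega_1$ be the average of $\tau^{\otimes m}\otimes\sigma^{\otimes(n-bm)}$ over all permutations of the sites. Then
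\begin{equation}\label{eq:omega1}
 \EF(\omega_1)\le\lambda n\EF(\tau)+(1-b\lambda)n\EC(\sigma)+o(n).
\end{equation}
Before averaging, a subset has a nonzero component only if it lies in the $m$ blocks and meets no block in exactly one site. Such a subset of size $\ell\le bm$ meets at most $\ell/2$ blocks. There are at most $(C_1m/\ell)^{\ell/2}$ of them, and each component has norm at most $C_2^\ell$. Averaging spreads a component evenly over $\binom n\ell$ orthogonal subspaces, which multiplies its norm by at most $(\ell/n)^{\ell/2}$. The components of $\omega_1$ of size $\ell$ therefore have total norm at most $(C_3\lambda)^{\ell/2}$. For small $\lambda$,
\[
 \norm{\omega_1-\Sigma-M}_\Sigma=O(\lambda^{3/2}),\qquad
 M=\beta\sum_{i\ne j}(\tau_{12}-\sigma\otimes\sigma)_{ij}\otimes\sigma^{\otimes(n-2)},
\]
where $M$ is the part of size two, $\beta=O(\lambda/n)$, and $\norm M_\Sigma=O(\lambda)$.

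\paragraph{Cancelling the pair correlations.}
Put $K=I-\frac12M\Sigma^{-1}$, so that
\[
 K\Sigma K^\dagger=\Sigma-M+\tfrac14M\Sigma^{-1}M .
\]
Expand $\norm{M\Sigma^{-1}M}_\Sigma^2$ as $\beta^4$ times a sum over four pairs of sites. Each term is bounded. A term vanishes if some site occurs exactly once, because both partial traces of $\tau_{12}-\sigma\otimes\sigma$ are zero. Only $O(n^4)$ terms remain, so $\norm{M\Sigma^{-1}M}_\Sigma=O(\lambda^2)$. The trace of $K\Sigma K^\dagger$ is then $1+O(\lambda^2)$, and its normalization $\omega_2$ satisfies
\begin{equation}\label{eq:cancel}
 \norm{\tfrac12(\omega_1+\omega_2)-\Sigma}_\Sigma=O(\lambda^{3/2}).
\end{equation}

Fix $R>\EC(\sigma)$. Take tensor powers of a decomposition of a fixed block $\sigma^{\otimes b_0}$ with average entanglement below $b_0R$, and truncate the Schmidt spectra. By Hoeffding's inequality, $\Sigma$ is exponentially close in $n$ to a state $\Sigma'$ of Schmidt number at most $e^{nR}$. The operator $K$ is a sum of $O(n^2)$ product operators across the bipartition, and $\norm K=O(n)$. The normalization of $K\Sigma'K^\dagger$ is therefore exponentially close to $\omega_2$ and has Schmidt number $O(n^2e^{nR})$. Asymptotic continuity~\cite{Nielsen} gives $\EF(\omega_2)\le nR+o(n)$.

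Combine this bound with~\eqref{eq:EF-continuity}, \eqref{eq:omega1}, \eqref{eq:cancel}, and convexity of $\EF$. Letting $n\to\infty$ and then $R\downarrow\EC(\sigma)$ yields
\[
 0\le\frac\lambda2\bigl(\EF(\tau)-b\EC(\sigma)\bigr)+O(\lambda^{3/2}).
\]
Dividing by $\lambda$ and letting $\lambda\to0$ proves the lemma.\qed

\end{document}
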